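\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Lin}{Lin}

\title{Level sets and maximum likelihood estimation\\ for interactions of any order on any graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Skalski and Stroi\'nski determined the level sets of the discrete cube for which the maximum likelihood estimator exists in the Ising model on the complete graph. We solve this problem for every graph and for interactions of every order. The answer is explicit and depends on the graph only through its clique number. For general hierarchical models the same problem is NP-hard, already for interactions of order three. We then find the exact size of the smallest set of uniqueness for the products of at most $q$ Rademacher functions. The case $q=2$ proves a conjecture of Skalski and Stroi\'nski.
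\end{abstract}

{\small
\textbf{Key words:} maximum likelihood, Ising model, graphical model, set of uniqueness, level sets.

\textbf{Mathematics Subject Classification (2020):} 62F10, 62H17, 05D05.}

\section{Introduction}

In a discrete exponential family the likelihood need not attain its supremum. Barndorff-Nielsen~\cite{BN} and Haberman~\cite{Hab} gave general conditions for the existence of the maximum likelihood estimator (MLE). Applying them to a particular model requires information about the faces of its marginal polytope, which is hard to obtain, see Eriksson et al.~\cite{EFRS} and Wang et al.~\cite{WRM}. Bogdan et al.~\cite{BBS} expressed the condition in terms of sets of uniqueness.

Skalski and Stroi\'nski~\cite{SS} applied this approach to level sets, that is, to unions of concentric Hamming spheres in $\{-1,+1\}^k$. Their main theorem describes the level sets for which the MLE exists in the Ising model on the complete graph. For other graphs it gives only a sufficient condition. For interactions of higher order they treat particular level sets.

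In this paper we give a necessary and sufficient condition for all graphs and all orders. We show that the MLE exists for a level set exactly when it exists for the projection of that set onto one largest clique, and we reduce the latter question to a simple count. Criteria which involve only the cliques are classical for decomposable models, but they fail for general samples on non-chordal graphs~\cite{Hab,EFRS}. For level sets we need no assumption on the graph.

Section~\ref{sec:level} contains the characterization, its extension to hierarchical models, and a hardness theorem which limits further extensions. In Section~\ref{sec:extr} we compute the size of the smallest set of uniqueness and settle~\cite[Conjecture 3.8]{SS}. The longer proofs are collected in Section~\ref{sec:proofs}.

\subsection{Discrete exponential families}

Let $\X=\{-1,+1\}^k$ and let $\B$ be a linear space of real functions on $\X$ which contains the constants. The family $e(\B)$ consists of the probability densities proportional to $e^\varphi$, $\varphi\in\B$. An MLE for a sample is a member of $e(\B)$ which maximizes the product of its values at the sample points. Put $\B_+=\{\varphi\in\B:\varphi\ge0\}$.

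\begin{definition}[{\cite[Sec. 2]{BBS}}]
A set $U\subset\X$ is \emph{of uniqueness} for $\B_+$ if no non-zero function from $\B_+$ vanishes on $U$.
\end{definition}

\begin{theorem}[{\cite[Theorem 2.2]{BBS}}]
The MLE in $e(\B)$ exists if and only if the set of sample points is of uniqueness for $\B_+$.
\end{theorem}

\subsection{Rademacher functions}

The Rademacher functions are the coordinates $x\mapsto x_i$. For $L\subset\{1,\dots,k\}$ we write
\[
w_L(x)=\prod_{i\in L}x_i,\qquad \xi_i(x)=\frac{1+x_i}{2},\qquad \xi_L=\prod_{i\in L}\xi_i,\qquad |x|=\sum_{i=1}^k\xi_i(x).
\]
We call $|x|$ the \emph{level} of $x$. Each of the systems $(w_L)$ and $(\xi_L)$ is a basis of $\mathbb R^{\X}$. As in~\cite{BBS,SS}, let
\[
\B^k_q=\Lin\{w_L:|L|\le q\}=\Lin\{\xi_L:|L|\le q\}.
\]

\subsection{Ising, graphical and hierarchical models}

A \emph{complex} $\Delta$ is a family of subsets of $\{1,\dots,k\}$, called \emph{faces}, which contains the singletons and is closed under taking subsets. Let $\omega$ be the size of its largest face. We put
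\[
\B_q(\Delta)=\Lin\{w_L:L\in\Delta,\ |L|\le q\}=\Lin\{\xi_L:L\in\Delta,\ |L|\le q\},\qquad \B(\Delta)=\B_\omega(\Delta).
\]
The family $e(\B(\Delta))$ is the \emph{hierarchical model} of $\Delta$. Taking $q>\omega$ gives no new spaces.

The cliques of a graph $G$ on $\{1,\dots,k\}$ form a complex. We denote its spaces by $\B_q(G)$ and $\B(G)$, and $\omega$ is then the clique number of $G$. Three cases are of particular interest.
\begin{enumerate}
\item $\B_2(G)$ gives the Ising model on $G$, with one parameter for each vertex and each edge.
\item $\B(G)$ gives the graphical model (Markov random field) on $G$.
\item For the complete graph, $\B_q(K_k)=\B^k_q$.
\end{enumerate}

\section{Level sets}\label{sec:level}

\subsection{Background and motivation}

Throughout, $[a,b]$ denotes an interval of integers. For $D\subset[0,k]$ the \emph{level set} is
\[
W_D=W^k_D=\{x\in\X:|x|\in D\},
\]
and $W_j=W_{\{j\}}$. These sets are centered at $(-1,\dots,-1)$. Changing the signs of coordinates preserves all our spaces, so the results hold for every other center as well. The theorem which we extend is the following.

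\begin{theorem}[{\cite[Theorem 2.5]{SS}}]\label{thm:SS}
For $k\ge3$, the level sets of uniqueness for $(\B^k_2)_+$ are the sets $W_D$ such that $2\le|i-j|\le k-1$ for some $i,j\in D$.
\end{theorem}

The analogous question for the linear spaces $\B^k_q$, with no sign condition, was answered by Venkitesh~\cite{Ven}, see also Bernasconi and Egidi~\cite{BE}. For the cones $(\B^k_q)_+$ two classical tools are available. Averaging over permutations of the coordinates, as in Minsky and Papert~\cite{MP}, turns a function from $(\B^k_q)_+$ into a polynomial of one variable which is non-negative on $[0,k]$. The zeros of such polynomials are governed by Gale's evenness condition~\cite{Gale}, cf.~\cite{IKLS}. We use this condition in the following form.

\begin{definition}
Let $A\subset[0,n]$. The \emph{blocks} of $A$ are the maximal intervals contained in $A$. A block is \emph{inner} if it contains neither $0$ nor $n$, and \emph{odd} if it has an odd number of elements. We put
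\[
\rho_n(A)=|A|+\#\{\text{odd inner blocks of }A\}.
\]
\end{definition}

For the complete graph, our theorem amounts to a combination of these two tools. For other graphs averaging leads out of $\B_q(G)$, and the resulting sufficient condition $\rho_k(D)>q$ is in general not necessary. In the other direction, a set of uniqueness must project to a set of uniqueness on each clique. The following standard example shows that, for arbitrary sets, this is not sufficient.

\begin{example}\label{ex:cycle}
Let $G$ be the $4$-cycle. The function $2+x_1x_2+x_2x_3+x_3x_4-x_4x_1\in\B_2(G)$ takes the values $0$ and $4$, so its zero set is not of uniqueness for $\B_2(G)_+$. Nevertheless, the projection of this set onto each edge is the whole square $\{-1,+1\}^2$.
\end{example}

\subsection{Full characterization for all graphs and all orders}

We need two elementary lemmas. The first is a version of the symmetrization of~\cite{MP}, stated for the polynomial
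\[
F_\varphi(z)=\sum_{x\in\X}\varphi(x)z^{|x|}.
\]

\begin{lemma}\label{lem:F}
Let $0\le q\le n\le k$ and $\varphi\in\B^k_q$. There is a real polynomial $p$ of degree at most $q$ such that
\[
F_\varphi(z)=(1+z)^{k-n}\sum_{t=0}^n\binom nt p(t)z^t.
\]
\end{lemma}

\begin{proof}
By linearity we may take $\varphi=\xi_L$ with $|L|=r\le q$. Then $F_\varphi(z)=(1+z)^{k-n}z^r(1+z)^{n-r}$. The coefficient of $z^t$ in $z^r(1+z)^{n-r}$ equals $\binom nt\binom tr/\binom nr$, so we take $p(t)=\binom tr/\binom nr$.
\end{proof}

\begin{lemma}\label{lem:mono}
If $A\subset A'\subset[0,n]$, then $\rho_n(A)\le\rho_n(A')$.
\end{lemma}

\begin{proof}
Add one point to $A$. This increases $|A|$ by one and affects at most two blocks. If it joins two odd inner blocks, then the new block is again odd and inner. Thus the number of odd inner blocks always drops by at most one.
\end{proof}

Given $\omega\le k$ and $D\subset[0,k]$, put
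\begin{equation}\label{eq:star}
D^*=\{t\in[0,\omega]:\ [t,\,t+k-\omega]\cap D\ne\emptyset\}.
\end{equation}
The projection of $W^k_D$ onto any $\omega$ coordinates is exactly $W^\omega_{D^*}$. We can now state the main result.

\begin{theorem}\label{thm:main}
Let $G$ be a graph on $k$ vertices with clique number $\omega$. Let $0\le q\le\omega$ and $D\subset[0,k]$. The following conditions are equivalent:
\begin{enumerate}
\item[(a)] $W^k_D$ is of uniqueness for $\B_q(G)_+$;
\item[(b)] $W^\omega_{D^*}$ is of uniqueness for $(\B^\omega_q)_+$;
\item[(c)] $\rho_\omega(D^*)>q$.
\end{enumerate}
\end{theorem}

The proof, given in Section~\ref{sec:mainproof}, cuts a non-negative function along the levels from $D$. The pieces may have degree greater than $q$, but they remain in $\B(G)$. Hence the polynomial of each piece is separately divisible by $(1+z)^{k-\omega}$. Such a division need not preserve the signs of the coefficients. It does preserve the two extreme coefficients, and these suffice for a count of zeros.

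\begin{example}
Let $k=10$ and $D=\{0,5\}$. For the complete graph $\rho_{10}(D)=3$, so the MLE exists exactly for $q\le2$. For every graph with $\omega=8$ we have $D^*=\{0,3,4,5\}$ and $\rho_8(D^*)=5$, so it exists exactly for $q\le4$.
\end{example}

For the Ising model the exceptional sets can be listed. Theorem~\ref{thm:SS} is the case $\omega=k$ of the next corollary, which is proved in Section~\ref{sec:other}.

\begin{corollary}\label{cor:ising}
Let $G$ have $k\ge3$ vertices and at least one edge. Then $W_D$ fails to be of uniqueness for $\B_2(G)_+$ exactly in the following cases:
\begin{enumerate}
\item $D$ is contained in $\{0,1\}$, in $\{k-1,k\}$ or in $\{0,k\}$;
\item $\omega\ge k-1$ and $|D|=1$;
\item $\omega=k$ and $D$ consists of two consecutive integers.
\end{enumerate}
\end{corollary}

In particular, if $\omega\le k-2$, then each single level $W_j$ with $2\le j\le k-2$ already guarantees the existence of the MLE.

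\begin{corollary}
The set $W_D$ is of uniqueness for $\B(G)_+$ if and only if $D$ meets every interval of $k-\omega+1$ integers contained in $[0,k]$.
\end{corollary}

\begin{proof}
The cone $(\B^\omega_\omega)_+$ contains the indicator of every point. So for $q=\omega$ condition (b) says that $D^*=[0,\omega]$.
\end{proof}

\begin{remark}
The same criterion holds for variables with any finite numbers (at least two) of states. Here $\B_q(G)$ is spanned by the functions which depend only on the variables of one clique of size at most $q$, and the level is the Hamming distance from a fixed point $o$. Indeed, map each point to $\X$ by recording which of its coordinates differ from those of $o$. The fibers of this map are product sets. Therefore averaging over the fibers, and composing with the map, carry the two spaces $\B_q(G)$ into each other. Both operations preserve the property of being non-negative, non-zero and equal to zero on the levels from $D$.
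\end{remark}

\subsection{Hierarchical models}

The minimal non-faces of the complex of cliques of $G$ are the non-edges of $G$. Thus Theorem~\ref{thm:main} is the case $s=1$ of the following statement.

\begin{theorem}\label{thm:hier}
Let $s\ge1$ be an integer, and let $\Delta$ be a complex whose minimal non-faces have at most $2s$ elements. Let $\omega$ be the size of its largest face and $0\le q\le\omega$. Assume that each inner block of $D\subset[0,k]$ has at least $2s-1$ elements. Then $W_D$ is of uniqueness for $\B_q(\Delta)_+$ if and only if $\rho_\omega(D^*)>q$.
\end{theorem}

\begin{remark}
For $s\ge2$ the number $2s-1$ cannot be lowered. Let $k\ge2s$, let $\Delta$ consist of all sets of size at most $\omega=q=2s-2$, and let $D=[1,2s-2]$. Then $D^*=[0,\omega]$ and $\rho_\omega(D^*)>q$. However, $\prod_{d\in D}(|x|-d)$ is a non-zero member of $\B_q(\Delta)_+$ vanishing on $W_D$.
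\end{remark}

If all faces of $\Delta$ have at most two elements, then we have an Ising model, and the above criteria can be checked in polynomial time. Unless $\mathrm P=\mathrm{NP}$, no such criterion exists once faces with three elements are allowed.

\begin{theorem}\label{thm:hard}
The following problem is NP-hard: given $j$ and a complex $\Delta$ whose faces have at most three elements, decide whether $W_{\{0,j\}}$ is of uniqueness for $\B(\Delta)_+$.
\end{theorem}

We prove this in Section~\ref{sec:hardproof}.

\section{Extremal properties}\label{sec:extr}

Following~\cite{SS}, let $u(k,q)$ be the least size of a set of uniqueness for $(\B^k_q)_+$. The minimum is taken over all subsets of $\X$, and clearly $u(k,k)=2^k$. For fixed $q\ge2$, the bounds of~\cite[Theorem 3.7]{SS} place $u(k,q)$ between the orders $\log k$ and $k^{\lfloor q/2\rfloor}$. It is conjectured there that $u(k,2)=k+1$ for $k\ge3$.

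We show that $u(k,q)$ equals Rao's bound for binary orthogonal arrays of strength $q$~\cite{Rao}. The lower estimate is the usual argument for that bound, and Theorem~\ref{thm:main} provides level sets which attain it.

\begin{theorem}\label{thm:u}
Let $0\le q<k$ and $d=\lfloor q/2\rfloor$. Then
\[
u(k,q)=\sum_{i=0}^{d}\binom ki\quad\text{for even }q,\qquad
u(k,q)=2\sum_{i=0}^{d}\binom{k-1}i\quad\text{for odd }q,
\]
and the minimum is attained by a level set. In particular, $u(k,2)=k+1$ for $k\ge3$ and $u(k,3)=2k$ for $k\ge4$.
\end{theorem}

\begin{proof}
Suppose that $U$ has fewer points than stated. If $q=2d$, then $|U|<\dim\B^k_d$, so some non-zero $g\in\B^k_d$ vanishes on $U$. So does $g^2\in(\B^k_q)_+$. If $q=2d+1$, then for some $\varepsilon=\pm1$ fewer than $\dim\B^{k-1}_d$ points of $U$ have $x_k=\varepsilon$. Choose a non-zero $g\in\B^{k-1}_d$, a function of $x_1,\dots,x_{k-1}$, which vanishes at these points. Then $(1+\varepsilon x_k)g^2\in(\B^k_q)_+$ is non-zero and vanishes on $U$. In both cases $U$ is not of uniqueness.

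For the upper bound let $A_a=\{a,a-2,a-4,\dots\}\cap[0,k]$, so that $A_{-1}=\emptyset$. Put $d'=q-1-d$ and
\[
D=A_d\cup\{k-t:t\in A_{d'}\}.
\]
Since $(k-d')-d=k-q+1\ge2$, all blocks of $D$ are singletons. An element of $D$ contributes $1$ to $\rho_k(D)$ if it equals $0$ or $k$, and $2$ otherwise. Hence $\rho_k(D)=(d+1)+(d'+1)=q+1$, and $W_D$ is of uniqueness by Theorem~\ref{thm:main}. By Pascal's rule,
\[
|W_D|=\sum_{i=0}^{d}\binom{k-1}i+\sum_{i=0}^{d'}\binom{k-1}i.
\]
This is the stated number, because $d'=d-1$ for even $q$ and $d'=d$ for odd $q$.
\end{proof}

Let $u(G,q)$ be the corresponding minimum for $\B_q(G)_+$. We estimate it by coloring the graph, as Meagher and Stevens~\cite{MS} did for covering arrays and Gross and Sullivant~\cite{GS} did for Gaussian models.

\begin{corollary}
Let $G$ have chromatic number $\chi$ and let $q\le\omega$. Then
\[
u(\omega,q)\le u(G,q)\le u(\chi,q).
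\]
\end{corollary}

\begin{proof}
Projecting onto a largest clique gives the first inequality. For the second, fix a proper coloring $c$ with colors $1,\dots,\chi$ and put $\iota(y)=(y_{c(1)},\dots,y_{c(k)})$ for $y\in\{-1,+1\}^\chi$. The coloring is injective on each clique $L$, so $w_L\circ\iota=w_{c(L)}$. Thus for $\varphi\in\B_q(G)_+$ the function $\varphi\circ\iota$ lies in $(\B^\chi_q)_+$ and has the same mean as $\varphi$. Let $U$ be of uniqueness for $(\B^\chi_q)_+$. If $\varphi$ vanishes on $\iota(U)$, then this mean is zero, and so $\varphi=0$.
\end{proof}

This determines $u(G,q)$ whenever $\chi=\omega$, in particular for all perfect graphs. We leave its value for general graphs open.

\section{Proofs}\label{sec:proofs}

\subsection{Main characterization}\label{sec:mainproof}

We use a standard description of hierarchical models by alternating sums, cf.~Kahle~\cite{Kah}. Its proof is recalled in Section~\ref{sec:other}. By an \emph{$N$-subcube} we mean a subset of $\X$ obtained by fixing all the coordinates outside $N$.

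\begin{lemma}\label{lem:alt}
A function $\varphi$ belongs to $\B(\Delta)$ if and only if
\begin{equation}\label{eq:alt}
\sum_{x\in S}\varphi(x)w_N(x)=0
\end{equation}
for every minimal non-face $N$ of $\Delta$ and every $N$-subcube $S$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hier}]
In Steps 1--3 we assume that a non-zero $\varphi\in\B_q(\Delta)_+$ vanishes on $W_D$, and we deduce that $\rho_\omega(D^*)\le q$. Step 4 gives the converse.

\medskip\noindent
Step 1: Cutting $\varphi$ into pieces.

Call the blocks of $[0,k]\setminus D$ \emph{gaps}. For a gap $I$, let $\varphi_I$ equal $\varphi$ on $W_I$ and zero elsewhere. Then $\varphi=\sum_I\varphi_I$. We claim that each $\varphi_I$ belongs to $\B(\Delta)$.

Let $N$ be a minimal non-face and $S$ an $N$-subcube. Suppose that $\varphi$ is positive at two points $x,y\in S$ whose levels $|x|<|y|$ lie in different gaps. An inner block of $D$ lies strictly between these levels, so
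\[
2s\le|y|-|x|\le|N|\le2s.
\]
Hence $|N|=2s$, the point $x$ equals $-1$ on $N$, the point $y$ equals $+1$ on $N$, and all the levels between them belong to $D$. Thus $\varphi$ vanishes on $S\setminus\{x,y\}$. As $|N|$ is even, $w_N(x)=w_N(y)=1$. The sum in~\eqref{eq:alt} therefore equals $\varphi(x)+\varphi(y)>0$, which is a contradiction.

It follows that the restriction of $\varphi_I$ to $S$ is either zero or equal to the restriction of $\varphi$. In both cases $\varphi_I$ satisfies~\eqref{eq:alt}, and Lemma~\ref{lem:alt} proves the claim.

\medskip\noindent
Step 2: Dividing the pieces.

List in increasing order the gaps $I_1,\dots,I_r$ for which $\varphi_{I_i}\ne0$. We have $r\ge1$. The polynomial $F_{\varphi_{I_i}}$ is non-zero and has non-negative coefficients. Let $a_i\in I_i$ and $b_i\in I_i$ be its lowest and highest exponents. Since $\varphi_{I_i}\in\B(\Delta)\subset\B^k_\omega$, Lemma~\ref{lem:F} gives a polynomial $R_i$ such that
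\[
F_{\varphi_{I_i}}(z)=(1+z)^{k-\omega}R_i(z).
\]
Compare the extreme terms on both sides. The lowest exponent of $R_i$ is $a_i$, the highest is $b_i'=b_i-(k-\omega)\le\omega$, and both corresponding coefficients are positive.

The intervals $[a_i,b_i']\subset I_i$ are pairwise disjoint. If $t\in[a_i,b_i']$, then $[t,t+k-\omega]\subset[a_i,b_i]\subset I_i$, so $t\notin D^*$ by~\eqref{eq:star}. Therefore
\begin{equation}\label{eq:A}
D^*\subset A:=[0,\omega]\setminus\bigcup_{i=1}^r[a_i,b_i'].
\end{equation}

\medskip\noindent
Step 3: Counting zeros.

Now we apply Lemma~\ref{lem:F} to $\varphi\in\B^k_q$ itself, with $n=\omega$. After cancelling $(1+z)^{k-\omega}$ we obtain
\[
\sum_{i=1}^rR_i(z)=\sum_{t=0}^\omega\binom\omega tp(t)z^t,\qquad \deg p\le q.
\]
By Step 2, the polynomial $p$ vanishes on $A$ and is positive at all the points $a_i$ and $b_i'$.

Every inner block of $A$ has the form $[b_i'+1,a_{i+1}-1]$. Since $p(b_i')>0$ and $p(a_{i+1})>0$, the number of real zeros of $p$ between these two points, counted with multiplicity, is even. If the block is odd, this number must exceed the size of the block. Summing over all blocks of $A$, we find that the non-zero polynomial $p$ has at least $\rho_\omega(A)$ zeros. By~\eqref{eq:A} and Lemma~\ref{lem:mono},
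\[
\rho_\omega(D^*)\le\rho_\omega(A)\le\deg p\le q.
\]

\medskip\noindent
Step 4: The converse.

Assume that $\rho_\omega(D^*)\le q$. Then $|D^*|\le\omega$, so $[0,\omega]\setminus D^*$ is non-empty. Consider
\[
P(t)=\pm\prod_{d\in D^*}(t-d)\prod_J(t-\min J),
\]
where $J$ runs over the odd inner blocks of $D^*$. Its degree is $\rho_\omega(D^*)\le q$. Only inner blocks can lie between two points of $[0,\omega]\setminus D^*$, and each of them carries an even number of zeros of $P$. So we may choose the sign to make $P$ positive on $[0,\omega]\setminus D^*$.

Let $C$ be a face of size $\omega$ and put $\varphi=P\big(\sum_{i\in C}\xi_i\big)$. This is a non-zero member of $\B_q(\Delta)_+$. If $|x|\in D$ and $t=\sum_{i\in C}\xi_i(x)$, then $t\le|x|\le t+k-\omega$. Hence $t\in D^*$ and $\varphi(x)=0$. Thus $W_D$ is not of uniqueness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $s=1$, Theorem~\ref{thm:hier} puts no restriction on $D$. Applied to the cliques of $G$, it shows that (a) is equivalent to (c). Applied to the cliques of $K_\omega$ and the set $D^*$, it shows that (b) is equivalent to (c).
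\end{proof}

\subsection{Hardness for interactions of order three}\label{sec:hardproof}

We rely on two published results. By Garey et al.~\cite{GJS}, it is NP-hard to decide, given a graph and an integer $c$, whether the graph has a cut with at least $c$ edges. By Gottlieb's theorem on the rank of inclusion matrices~\cite{Got}, the functions $\xi_L$ with $|L|=3$ are linearly independent on $W_j$ whenever $3\le j\le k-3$.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Step 1: The construction.

Let $\Gamma$ be a graph on $n$ vertices whose largest cut has $M$ edges. We may assume that $1\le c\le n^2$. Put
\[
m=6n^2,\qquad k=(9c-2)m,\qquad j=k-m-1=(9c-3)m-1.
\]
We build a graph $H$ on $\{1,\dots,k\}$, starting from $k/3$ disjoint \emph{basic} triangles. To each vertex of $\Gamma$ we assign its own $2n$ basic triangles. The $m$ vertices used in this way form the \emph{core}. For each edge of $\Gamma$ we join all $6n$ vertices assigned to one of its ends with all $6n$ vertices assigned to the other. The graph $H$ is disconnected and its degrees are at most $m$.

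Let $\Delta$ consist of all sets with at most three elements, except for the triples which span exactly one edge of $H$. It is constructed in polynomial time. We will show that $W_{\{0,j\}}$ is of uniqueness for $\B(\Delta)_+$ if and only if $M\ge c$.

The number of edges of $H$ whose ends have different signs is
\[
\kappa=\sum_{\{a,b\}\in E(H)}(\xi_a+\xi_b-2\xi_a\xi_b)=\kappa_0+\kappa_1,
\]
where $\kappa_0$ counts the edges of the basic triangles and $\kappa_1$ counts the others. We have
\begin{equation}\label{eq:cut}
0\le\kappa_0(x)\le2\min(|x|,k-|x|),\qquad \max\kappa_1=(6n)^2M=6mM.
\end{equation}
For the last equality, note that $\kappa_1(x)/(6n)^2$ is the expected size of the cut of $\Gamma$ in which each vertex independently copies the sign of a random vertex assigned to it.

For $h\in\B^k_2$ let $h_{ab}$ denote the coefficient of $\xi_a\xi_b$ in $h$. The coefficient of $\xi_a\xi_b\xi_v$ in $(|x|-j)h$ is $h_{ab}+h_{av}+h_{bv}$. Thus $(|x|-j)h\in\B(\Delta)$ if and only if
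\begin{equation}\label{eq:triple}
h_{ab}+h_{av}+h_{bv}=0\quad\text{whenever $\{a,b,v\}$ spans exactly one edge of $H$.}
\end{equation}
The function
\[
g(x)=|x|\,(|x|-j-1)+3\kappa(x)
\]
satisfies~\eqref{eq:triple}, since $g_{ab}=-4$ on the edges and $g_{ab}=2$ on the non-edges.

\medskip\noindent
Step 2: The case $M\le c-1$.

The function $(|x|-j)g\in\B(\Delta)$ vanishes on $W_{\{0,j\}}$, is non-negative for $|x|>j$, and is positive on $W_k$. It remains to check that $g(x)\le0$ for $1\le|x|\le j-1$.

If $|x|=1$, then $g(x)\le3m-j<0$. Otherwise put $r=\min(|x|,j+1-|x|)$. Then $2\le r\le(j+1)/2\le j-7$, so $r(j-5-r)\ge2(j-7)$. Also $\min(|x|,k-|x|)\le r+m$. By~\eqref{eq:cut},
\begin{align*}
g(x)&\le-r(j+1-r)+6(r+m)+18m(c-1)\\
&\le-2(j-7)+18mc-12m=16-6m<0.
\end{align*}
Hence $W_{\{0,j\}}$ is not of uniqueness.

\medskip\noindent
Step 3: The form of a function vanishing on $W_{\{0,j\}}$.

Let $\varphi\in\B(\Delta)_+$ vanish on $W_{\{0,j\}}$. By Gottlieb's theorem, the functions from $\B^k_3$ which vanish on $W_j$ form a space of dimension at most $\dim\B^k_2$. Multiplication by $|x|-j$ maps $\B^k_2$ into this space. It is injective, because a function from $\B^k_2$ is determined by its values on $W_{\{0,1,2\}}$. So it is onto, and $\varphi=(|x|-j)h$ for some $h\in\B^k_2$ satisfying~\eqref{eq:triple}. Moreover,
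\begin{equation}\label{eq:signs}
h=0\text{ on }W_0,\qquad h\le0\text{ on }W_{j-1},\qquad h\ge0\text{ on }W_{j+1}.
\end{equation}

Let $\{a,b,b'\}$ be a basic triangle and let $\{a,v\}$ be a non-edge. Then $v$ is adjacent to neither $b$ nor $b'$. Applying~\eqref{eq:triple} to $v$ and each side of the triangle, we get
\[
2h_{av}=h_{bb'}-h_{ab}-h_{ab'}.
\]
Thus all non-edges at a given vertex have the same coefficient. The complement of $H$ is connected, so all non-edges have a common coefficient, say $2\alpha$. For an edge $\{a,b\}$ we apply~\eqref{eq:triple} with $v$ from another component of $H$, and get $h_{ab}=-4\alpha$. As both $h$ and $g$ vanish on $W_0$, we conclude that
\begin{equation}\label{eq:form}
h=\alpha g+\sum_{a=1}^k\lambda_a\xi_a\qquad\text{for some real }\lambda_1,\dots,\lambda_k.
\end{equation}

\medskip\noindent
Step 4: The case $M\ge c$.

Let $\varphi$ and $h$ be as in Step 3. Put $\theta=(j+1)/(j-1)$, so that $1<\theta<2$. Let $y$ be a choice of signs on the core which maximizes $\kappa_1$. We define random points $X\in W_{j-1}$ and $Y\in W_{j+1}$. On the core, $X$ equals $y$ or $-y$, each with probability $1/2$. On the core, $Y$ is identically $+1$ with probability $\theta/2$ and identically $-1$ otherwise. In both cases the other $j+1$ coordinates are chosen uniformly subject to the prescribed level, which is possible because $m\le j-1$.

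For $a$ in the core we have $\E\xi_a(Y)=\theta\,\E\xi_a(X)$. Since $|Y|=\theta|X|$, the same holds for the other coordinates by symmetry. By~\eqref{eq:signs} and~\eqref{eq:form},
\[
0\le\E h(Y)-\theta\,\E h(X)=\alpha\big(\E g(Y)-\theta\,\E g(X)\big).
\]
By~\eqref{eq:cut} we have $g(Y)=3\kappa_0(Y)\le6m$ and $g(X)\ge-2(j-1)+18mc=6m+4$. So the expression in the brackets is negative, and $\alpha\le0$.

The means of $\xi_a$ and $\xi_a\xi_b$ over $W_t$ are $t/k$ and $t(t-1)/(k(k-1))$. Hence the mean of $h$ over $W_t$ has the form $t(\beta t+\gamma)$, where
\[
\beta=\frac{\sum_{a<b}h_{ab}}{k(k-1)}=\alpha\left(1-\frac{6|E(H)|}{k(k-1)}\right)\le0,
\]
because $6|E(H)|\le3km<k(k-1)$. On the other hand, \eqref{eq:signs} gives
\[
\beta(j-1)+\gamma\le0\le\beta(j+1)+\gamma.
\]
Therefore $\beta=\gamma=0$. The non-negative function $\varphi$ thus has mean zero on every level, so $\varphi=0$. This shows that $W_{\{0,j\}}$ is of uniqueness.
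\end{proof}

\subsection{Other proofs}\label{sec:other}

\begin{proof}[Proof of Corollary~\ref{cor:ising}]
We have $\omega\ge2$. The inequality $\rho_\omega(A)\le2$ holds exactly when $A$ is contained in $\{0,\omega\}$ or in a pair of consecutive integers. For $\omega=k$ we have $D^*=D$, and the claim follows from Theorem~\ref{thm:main}.

Let $\omega<k$. The set $D^*$ is the union of the intervals $\{j\}^*=[j-k+\omega,j]\cap[0,\omega]$ over $j\in D$. For $j=0,1,k-1,k$ these are $\{0\}$, $\{0,1\}$, $\{\omega-1,\omega\}$ and $\{\omega\}$. Hence a set $D\subset\{0,1,k-1,k\}$ satisfies $\rho_\omega(D^*)\le2$ exactly in case 1.

Suppose now that $D$ contains some $j\in[2,k-2]$. The interval $\{j\}^*$ has $1+\min(j,k-j,\omega,k-\omega)$ elements. If $\omega\le k-2$, this gives $\rho_\omega(D^*)\ge3$. If $\omega=k-1$, then $\{j\}^*=\{j-1,j\}$, and this pair contains no $\{i\}^*$ with $i\ne j$. So $\rho_\omega(D^*)\le2$ exactly when $D=\{j\}$.
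\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:alt}]
Write $\varphi=\sum_Lc_Lw_L$. If $S$ is obtained by fixing the coordinates outside $N$ at $y$, then
\[
\sum_{x\in S}\varphi(x)w_N(x)=2^{|N|}\sum_{L\supset N}c_Lw_{L\setminus N}(y).
\]
This vanishes for all $y$ if and only if $c_L=0$ for all $L\supset N$. Finally, a set lies outside $\Delta$ exactly when it contains a minimal non-face.
\end{proof}

\end{document}
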